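# Sharp bounds on the probability of misclassification of large majorities: the case of independent, competent classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— A majority vote is often accepted only if the majority reaches a quorum. The bounds of Cobbenhagen et al. on the resulting conditional probability of misclassification become void for large quorums. This paper determines how far such guarantees can be improved when the classifiers err independently, each with probability at most $q\le 1/2$, and have arbitrary positive weights. Even then, a higher quorum can be less safe. We find the exact worst-case factor by which raising the quorum multiplies the odds of error, as a function of $q$ and of the probability of a correct decision at the lower quorum, and we construct pools that attain it. Under the same assumption, the conditional error at any quorum is at most twice the unconditional error, with equality possible for $q=1/2$, and the $\mathcal C$-bound holds unchanged at every quorum. Examples show that neither independence nor $q\le1/2$ can be dropped.**

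***Index Terms*— Machine learning, Majority voting, Statistical learning**

## I. Introduction

### A. Majority voting with a quorum

Suppose that a safety-critical action is decided by a weighted vote of binary classifiers. A natural precaution is to act only when the winning side holds at least a fraction $a$ of the weight, and to defer to an operator otherwise. The relevant risk is then $\mathcal C_a$, the probability that the vote is wrong given that the quorum $a$ is reached.

Following a study of two classifiers [2], Cobbenhagen et al. [1] bounded $\mathcal C_a$ for arbitrary pools, using the average error and the expected disagreement. Their bounds can improve as $a$ rises from $1/2$, but they then deteriorate and cease to apply. The reason is that $\mathcal C_a$ is a ratio whose numerator and denominator are estimated separately. For a demanding quorum both can be exponentially small in the number of classifiers.

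Some deterioration is unavoidable, because a rare common failure can make unanimity suspect [3]. For independent voters, two cases are classical. Reliability increases with the size of the majority if competences and weights are equal [4], and also if the weights are the exact log-odds of the competences [5], [6]. In [1], however, the user chooses the weights, and they need be neither equal nor optimal. We ask how much less reliable a larger majority can then be.

### B. Contributions: The exact cost of raising the quorum

We consider classifiers that err independently with probability at most $q\le1/2$. The number of classifiers and their positive weights are unrestricted. Under this assumption we prove the following.

1. Raising the quorum multiplies the odds of error by at most an explicit factor $K_q(u)$, where $u$ is the probability of a correct decision at the lower quorum. For every $q\in(0,1/2]$ and $u\in(0,1)$, we construct a pool that attains this factor.
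2. No quorum more than doubles the error of the plain majority vote. For $q=1/2$, three classifiers suffice to double it.
3. The first bound of [1] holds without its diverging factor, and the classical $\mathcal C$-bound is itself a bound on $\mathcal C_a$. Both statements hold up to unanimity.

The $\mathcal C$-bound [7], [8], its later refinements [9] and the estimates for independent experts in [10] concern the unconditional error. Conditional expectations under moment constraints are treated in [11], but Section IV shows that low-order moments cannot control $\mathcal C_1$ in general. Jones et al. [12] obtain monotonicity of selective accuracy from symmetry and log-concavity conditions on the margin distribution, which weighted votes need not satisfy. To our knowledge, no sharp comparison between quorums was known for arbitrary weights.

The main tool is an inequality between four tail probabilities of a sum of biased signs. Its closest relatives concern fair signs. They are Kahane's inequality [13], whose real-valued case it contains, and a log-concavity lemma of Keller and Klein [14], in which one threshold is shifted by twice the largest weight. Our inequality needs no shift, which is what permits arbitrary weights.

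### C. Structure of the paper

Section II fixes the setting. Section III states the results and describes the extremal pools. Section IV shows what happens outside our assumption, and Section V concludes. The proofs are in the Appendices.

## II. Majority voting preliminaries

### A. Mathematical notation

A data point $(x,y)$, with $y\in\{0,1\}$, is drawn from a distribution $\mathbb P$. A *pool* consists of classifiers $\widehat y_1,\dots,\widehat y_M$ with positive weights $w_1,\dots,w_M$ that sum to one. Set $\xi_c=1$ if $\widehat y_c(x)=y$ and $\xi_c=-1$ otherwise, and let $q_c=\mathbb P\{\xi_c=-1\}$.

Every law of $(\xi_1,\dots,\xi_M)$ arises from some pool. Indeed, draw $y$ independently of the signs, let $x_c=y$ if $\xi_c=1$ and $x_c=1-y$ otherwise, and put $\widehat y_c(x)=x_c$. We therefore describe examples by their weights and errors only.

### B. Margin and quorum

The *margin* is $S=\sum_c w_c\xi_c$. The erring classifiers have total weight $(1-S)/2$, and the size of the majority is $(1+|S|)/2$. As in [1], $B_Q$ is the probability of error of the majority vote, $G_Q=\sum_c w_cq_c$ is the Gibbs error, and $d_Q$ is the expected disagreement. For any rule for breaking ties,

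$$\mathbb P\{S<0\}\le B_Q,\qquad \mathbb E[S]=1-2G_Q,\qquad \mathbb E[S^2]=1-2d_Q. \tag{1}$$

For a quorum $a\in(\frac12,1]$, the probabilities of a correct and of a wrong decision are, respectively,

$$U_a=\mathbb P\{S\ge 2a-1\},\qquad L_a=\mathbb P\{S\le-(2a-1)\}.$$

The conditional error and its odds are

$$\mathcal C_a=\frac{L_a}{L_a+U_a},\qquad O_a=\frac{\mathcal C_a}{1-\mathcal C_a}=\frac{L_a}{U_a}.$$

### C. Known bounds

For $G_Q<\frac12$, the $\mathcal C$-bound [7], [8] is

$$B_Q\le 1-\frac{(1-2G_Q)^2}{1-2d_Q}. \tag{2}$$

Theorem 1 of [1] states that, for $a<1-G_Q$,

$$\mathcal C_a\le\frac{G_Q}{a}\cdot\frac{1-a}{1-a-G_Q}. \tag{3}$$

Theorem 2 of [1] also uses $d_Q$. It requires $a<\frac12+\frac12\sqrt{1-2d_Q}$ and contains the factor $2a(1-a)/(2a(1-a)-d_Q)$, which diverges at the end of that range when $d_Q>0$.

### D. Independent, competent classifiers

Fix $q\in(0,\frac12]$, and write $p=1-q$ and $\rho=q/p$.

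**Assumption 1:** The signs $\xi_1,\dots,\xi_M$ are mutually independent, and $q_c\le q$ for every $c$.

If Assumption 1 holds for some $q$, it holds for $q=\frac12$. It implies $U_a\ge p^M>0$, so $\mathcal C_a$ and $O_a$ are defined for every quorum.

## III. Main results

### A. Main theorems

For $u\in(0,1]$, define

$$K_q(u)=\min\left\{\frac{k\rho\,u}{u-p^k}\ :\ k\ge1\text{ an integer},\ p^k<u\right\}.$$

**Theorem 1:** Under Assumption 1, for all $\frac12<b<a\le1$,

$$O_a\le K_q(U_b)\,O_b. \tag{4}$$

Conversely, for every $q\in(0,\frac12]$ and $u\in(0,1)$, there are a pool satisfying Assumption 1 and a quorum $b<1$ with $U_b=u$ and $O_b>0$, such that (4) is an equality for all $a>b$ sufficiently close to $b$.

The proof is in Appendix I. The function $K_q$ is non-increasing, and $K_q(1)=1/p$. The extremal pools show that

$$K_q(u)=1+n\rho\qquad\text{at}\qquad u=p^n(1+n\rho),\quad n=2,3,\dots$$

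Thus, for fixed $q$, the worst-case factor has order $\log(1/u)$ as $u\to0$. For $q=\frac12$, it equals $2$, $3$ and $4$ at $u=1$, $\frac34$ and $\frac12$.

Theorem 1 has a negative and a positive reading. An arbitrarily small increase of the quorum can multiply the odds of error by an arbitrarily large factor. On the other hand, a guarantee at a quorum that is often reached correctly extends to all higher quorums at a constant cost, however rarely those are reached.

The second result compares a quorum with the plain majority vote.

**Theorem 2:** Under Assumption 1, for every $a\in(\frac12,1]$,

$$\mathcal C_a\le 2B_Q. \tag{5}$$

If $B_Q\le q$, then also

$$\mathcal C_a\le\frac{q\,B_Q}{pq-(p-q)B_Q}. \tag{6}$$

For every $a\in(\frac12,1)$ and every prescribed $B_Q\in(0,q^2]$, equality in (6) is attained by three classifiers that satisfy Assumption 1 and never produce a tie.

For $q=\frac12$ the two bounds coincide, so the factor $2$ is optimal. For general $q$, the worst-case ratio $\mathcal C_a/B_Q$ tends to $1/(1-q)$ as $B_Q\to0$.

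The third result uses the same statistics as [1].

**Theorem 3:** Under Assumption 1, for every $a\in(\frac12,1]$,

$$\mathcal C_a\le\frac{G_Q}{a}\qquad\text{and}\qquad \mathcal C_a\le1-\frac{(1-2G_Q)^2}{1-2d_Q}. \tag{7}$$

The first bound is attained for every $a$ and every prescribed $G_Q\in(0,aq]$. The second cannot be multiplied by a constant smaller than one and remain valid for all $a$.

Theorems 2 and 3 are proved in Appendix II. We do not claim that the second bound in (7) is optimal for each fixed $a$.

### B. Three useful lemmas

The first lemma is the central inequality. Its weights need not be normalized.

**Lemma 1:** Let $S=\sum_{c=1}^n w_c\xi_c$, where $n\ge0$, $w_c>0$, and the $\xi_c$ are independent signs with $\mathbb P\{\xi_c=-1\}\le q\le\frac12$. For every integer $k\ge0$ and all $s\in\mathbb R$, $\alpha>0$ and $\gamma\ge0$,

$$\big(\mathbb P\{S\ge s\}-p^k\big)\,\mathbb P\{-S\ge s+\alpha+\gamma\}\ \le\ k\rho\;\mathbb P\{S\ge s+\alpha\}\,\mathbb P\{-S>s+\gamma\}. \tag{8}$$

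The parameter $\gamma$ makes an induction on $n$ possible. For pools satisfying Assumption 1, we take $\gamma=0$ and $\alpha=2a-1-s$, which gives

$$\big(\mathbb P\{S\ge s\}-p^k\big)\,L_a\le k\rho\,U_a\,\mathbb P\{S<-s\}\qquad\text{for all } s<2a-1. \tag{9}$$

*Remark 1:* For fair signs, the choice $s=0$, $k=2$, $\alpha=\gamma=r>0$ yields Kahane's inequality $\mathbb P\{|S|\ge2r\}\le4\,\mathbb P\{|S|\ge r\}^2$.

The second lemma transfers Markov-type bounds on $B_Q$ to $\mathcal C_a$ without losing a factor $2$.

**Lemma 2:** Under Assumption 1, for every $a\in(\frac12,1]$ and all $r,\lambda\ge0$,

$$\mathcal C_a\le\mathbb P\{S<-r\}+\mathbb P\{S<r\},\qquad \mathcal C_a\le\mathbb E\big[\max\{1-\lambda S,0\}\big].$$

The third lemma describes the extremal pools.

**Lemma 3:** Let $k\ge1$ be an integer, $\varepsilon\in(0,q]$ and $\frac1{k+2}<w<\frac1{k+1}$. Take the following independent classifiers:

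- $k$ classifiers with weight $w$ and error probability $q$;
- one with weight $w$ and error probability $\varepsilon$;
- one with weight $m=1-(k+1)w$ that never errs.

Then, for $b=1-w$ and every $a\in(b,1-m]$,

$$L_a=L_b=\varepsilon q^k,\qquad U_a=(1-\varepsilon)p^k,\qquad U_b=p^k+k\rho\,U_a. \tag{10}$$

In this pool the best classifier is slightly underweighted. Raising the quorum above $b$ discards every correct decision with a single dissenter and keeps every wrong decision.

*Remark 2:* With $q=\varepsilon=\frac12$ and $M=k+2$, the conditional error jumps from $1/(M+1)$ to $1/2$. For any $q$ and $\varepsilon$, a majority of size *exactly* $1-m$ is always wrong, so the theorems have no analogue for conditioning on the exact size. The infallible classifier is only a convenience, since all these probabilities are continuous in the $q_c$.

### C. Comparison of bounds

The lemmas also give exponential bounds that never increase with the quorum.

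**Corollary 1:** Let Assumption 1 hold, and put $\mu=1-2G_Q$ and $\nu=\sum_c w_c^2$. For every $a\in(\frac12,1]$, we have $\mathcal C_a\le e^{-\mu^2/(2\nu)}$. If $s=\min\{2a-1,\ \mu-\sqrt{3\nu}\}$ is non-negative, then also

$$\mathcal C_a\le4\,e^{-(\mu+s)^2/(2\nu)}.$$

For example, take any pool satisfying Assumption 1 with $G_Q=0.2$ and $\nu=1/50$. Bound (3) applies only for $a<0.8$. Since $1-2d_Q\le\mu^2+\nu=0.38$, the second bound of [1] does not apply for $a\ge0.81$.

Corollary 1 gives $\mathcal C_a<1.3\cdot10^{-4}$ for every quorum, and $\mathcal C_a<6\cdot10^{-10}$ for every $a\in[0.68,1]$. The small size of these numbers comes from ordinary concentration of independent sums. What Lemma 1 adds is that they remain valid at quorums that are almost never reached.

### D. Extension to PAC-bounds

Inequalities (4)–(7) hold for all weights and quorums at once. Under Assumption 1 they can therefore be combined with a confidence statement without a union bound over $a$.

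In particular, suppose that $B_Q\le\overline B$ with confidence $1-\beta$, for instance by a PAC-Bayesian theorem [8], [9]. Then, with the same confidence, $\mathcal C_a\le2\overline B$ simultaneously for all $a$.

Alternatively, fix a quorum $b$, and suppose that a validation set yields $L_b\le\overline L$ and $U_b\ge\underline U>\frac12$ with joint confidence $1-\beta$. By (9) with $q=\frac12$ and $k=1$, with the same confidence,

$$\mathcal C_a\le\frac{\overline L}{\underline U-\frac12}\qquad\text{for all }a>b.$$

Both statements cover quorums that no validation point has reached.

## IV. Majority voting outside Assumption 1

Assumption 1 is restrictive, and the bounds of [1] do not need it. The following examples show that neither of its two parts can be dropped. In both, the first classifier has weight $1-\varepsilon$ and error probability $\varepsilon\in(0,\frac12)$, and it is independent of the others. These share the weight $\varepsilon$. Hence $B_Q=\mathcal C_{1-\varepsilon}=\varepsilon$ and $G_Q\le2\varepsilon$.

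*Example 1 (dependence):* Let $M\ge4$ be even. Let the error pattern of the $M-1$ light classifiers be uniform among the patterns with an odd number of errors. This is the standard parity distribution; see, e.g., [15]. Every $q_c$ is at most $\frac12$, and any $M-2$ classifiers are independent. The light classifiers are never all right, but they can all be wrong. Therefore $\mathcal C_1=1$.

The fully independent pool with the same weights and error probabilities has $\mathcal C_1=\varepsilon$. The two pools share $B_Q$, $G_Q$, $d_Q$ and all joint error statistics of order at most $M-2$. No distribution-free bound based on these quantities can separate them.

*Example 2 (incompetence):* Let the light classifiers err independently with probability $\frac12+\eta$, where $0<\eta<\frac12$. Then

$$O_1=\frac{\varepsilon}{1-\varepsilon}\left(\frac{1+2\eta}{1-2\eta}\right)^{M-1},$$

so $\mathcal C_1\to1$ as $M\to\infty$, however small $\eta$ is.

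One relaxation is immediate. Suppose that Assumption 1 holds conditionally on each value of the label, so that sensitivities and specificities may differ. The quantity $\mathcal C_a$ is a convex combination of its two class-conditional versions. By (5), it is at most twice the larger class-conditional error of the majority vote.

## V. Conclusion

For independent classifiers with error probabilities at most $q\le\frac12$ and arbitrary positive weights, we determined the exact worst-case factor by which a higher quorum can increase the odds of error. It tends to $1/(1-q)$ when the lower quorum almost always yields a correct decision, and it grows logarithmically as such decisions become rare. In this setting, guarantees of the kind introduced in [1] extend up to unanimity. The optimal bound in terms of $G_Q$ and $d_Q$ for each fixed quorum under Assumption 1 is not settled here.

## Appendix I: Proof of Theorem 1

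The upper bound follows from Lemma 1 and its sharpness from Lemma 3.

*Proof of Lemma 1:* For $k=0$ the left-hand side of (8) is non-positive, so the claim holds. We use induction on $n$, simultaneously for all $k,s,\alpha,\gamma$, and may assume $k\ge1$.

Let $n=0$, so that $S=0$. If $s+\alpha+\gamma>0$, the left-hand side vanishes. Otherwise all four probabilities equal one, and the claim follows from $1-p^k\le kq\le k\rho$.

Let $n\ge1$ and write $S=Z+w\xi_n$. Put $\pi_\pm=\mathbb P\{\xi_n=\pm1\}$, so that $\pi_-/\pi_+\le\rho\le1$. For signs $i,j$, define

$$\begin{aligned}
e_i&=\mathbb P\{Z\ge s-iw\}, & f_i&=\mathbb P\{Z\ge s+\alpha-iw\},\\
g_j&=\mathbb P\{-Z>s+\gamma+jw\}, & h_j&=\mathbb P\{-Z\ge s+\alpha+\gamma+jw\}.
\end{aligned}$$

Conditioning on $\xi_n$ in each of the four probabilities turns (8) into

$$\sum_{i,j}\pi_i\pi_j\,(e_i-p^k)h_j\le k\rho\sum_{i,j}\pi_i\pi_j\,f_ig_j. \tag{11}$$

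The induction hypothesis for $Z$, with parameters $(s-iw,\ \alpha,\ \gamma+(i+j)w)$, gives

$$(e_i-p^k)h_j\le k\rho\,f_ig_j\qquad\text{for }(i,j)\ne(-,-). \tag{12}$$

This also holds with $k-1$ in place of $k$. The missing pair $(-,-)$ is handled in two cases.

*Case 1: $\alpha>2w$.* The parameters $(s-iw,\ \alpha+2iw,\ \gamma)$ are admissible for both signs $i$, and they give

$$(e_i-p^k)h_i\le k\rho\,f_{-i}\,g_{-i}. \tag{13}$$

Add the following inequalities with the stated non-negative multipliers:

- both instances of (13), each with $\pi_-^2$;
- (12) for $(+,+)$, with $\pi_+^2-\pi_-^2$;
- (12) for $(+,-)$ and $(-,+)$, each with $\pi_+\pi_-$.

The sum is (11).

*Case 2: $\alpha\le2w$.* The terms of (11) with $j=+$ are covered by (12). It therefore suffices to prove

$$(\pi_+e_++\pi_-e_--p^k)\,h_-\le k\rho\,\pi_+f_+g_-. \tag{14}$$

Let $\theta=\pi_-/(\rho\pi_+)\in[0,1]$. Since $1/p=1+\rho$,

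$$(1-\theta)p^k+\theta p^{k-1}=p^k(1+\theta\rho)=p^k/\pi_+.$$

Take (12) for $(+,-)$ at level $k$ with multiplier $(1-\theta)\pi_+$, and at level $k-1$ with multiplier $\theta\pi_+$. The sum is

$$(\pi_+e_+-p^k)\,h_-\le(k\rho\,\pi_+-\pi_-)\,f_+g_-. \tag{15}$$

Now $\alpha\le2w$ implies $e_-\le f_+$, and $\alpha>0$ implies $h_-\le g_-$. Hence $\pi_-e_-h_-\le\pi_-f_+g_-$. Adding this to (15) proves (14). ■

*Proof of Lemma 3:* The conditions on $w$ give $0<m<w<\frac12$, so $\frac12<b<1-m<1$. Let $N\le k+1$ be the number of erring classifiers. Their total weight is $Nw$.

Since $kw<b$ and $(k+1)w=1-m$, a wrong decision at any quorum in $[b,1-m]$ occurs exactly when $N=k+1$. This has probability $\varepsilon q^k$.

A correct decision at quorum $a$ occurs exactly when $Nw\le1-a$. For $a>b$ this means $N=0$, so $U_a=(1-\varepsilon)p^k$. At quorum $b$ it means $N\le1$, so

$$U_b=p^k+kqp^{k-1}(1-\varepsilon)=p^k+k\rho\,U_a.\qquad ■$$

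*Proof of Theorem 1:* Inequality (9) with $s=2b-1$ gives

$$(U_b-p^k)L_a\le k\rho\,U_aL_b.$$

For every $k$ with $p^k<U_b$, divide by $(U_b-p^k)U_a$ and use $L_b=U_bO_b$. Minimizing over $k$ gives (4).

For sharpness, let $u_n=p^n(1+n\rho)$, the probability of at most one error among $n$ independent classifiers with error probability $q$. This sequence decreases strictly from $u_1=1$ to $0$. Choose $k\ge1$ with $u\in[u_{k+1},u_k)$. As $\varepsilon$ ranges over $(0,q]$, the value $U_b$ in (10) covers this interval, so we can arrange $U_b=u$. For every $a\in(b,1-m]$, (10) then gives

$$\frac{O_a}{O_b}=\frac{U_b}{U_a}=\frac{k\rho\,u}{u-p^k}\ge K_q(u).$$

Together with (4), this proves equality. ■

## Appendix II: Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Take $s=0$ and $k=1$ in (9). Since $\mathbb P\{S<0\}\le B_Q$,

$$(q-B_Q)L_a\le\rho B_QU_a.$$

Adding $\rho B_QL_a$ to both sides and multiplying by $p$ gives

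$$\big(pq-(p-q)B_Q\big)L_a\le qB_Q(L_a+U_a).$$

If $B_Q\le q$, the bracket is at least $q^2$, and (6) follows. For $q=\frac12$ the bracket equals $\frac14$ for every $B_Q$, and (5) follows.

For sharpness, use Lemma 3 with $k=1$. Given $a\in(\frac12,1)$, choose $w<\frac12$ close enough to $\frac12$ that $1-w<a\le2w$. The erring weight is $0$, $w$ or $2w$, so there are no ties and $B_Q=\varepsilon q$. This takes every value in $(0,q^2]$. By (10),

$$\mathcal C_a=\frac{\varepsilon q}{\varepsilon q+(1-\varepsilon)p},$$

which is the right-hand side of (6). ■

*Proof of Lemma 2:* Put $\psi(r)=\mathbb P\{S<-r\}+\mathbb P\{S<r\}$. If $r\ge2a-1$, then

$$\psi(r)\ge1-U_a\ge1-\frac{U_a}{L_a+U_a}=\mathcal C_a.$$

If $r<2a-1$, use (9) with $q=\frac12$, $k=1$ and $s=\pm r$:

$$\big(\tfrac12-\mathbb P\{S<\pm r\}\big)L_a\le U_a\,\mathbb P\{S<\mp r\}.$$

The sum of these two inequalities is $(1-\psi(r))L_a\le\psi(r)U_a$, that is, $\mathcal C_a\le\psi(r)$.

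The second claim is trivial for $\lambda=0$. For $\lambda>0$, averaging over $r\in[0,1/\lambda]$ gives

$$\mathcal C_a\le\lambda\int_{-1/\lambda}^{1/\lambda}\mathbb P\{S<r\}\,dr\le\mathbb E\big[\max\{1-\lambda S,0\}\big].\qquad ■$$

*Proof of Theorem 3:* Put $t=2a-1$. For each $c$, let $S_c=S-w_c\xi_c$ and $\zeta_c=\mathbb P\{-S_c\ge t-w_c\}$. Each $\xi_j$ stochastically dominates $-\xi_j$, so by independence $\mathbb P\{S_c\ge t-w_c\}\ge\zeta_c$. Consequently,

$$\mathbb P\{S\le-t,\ \xi_c=-1\}=q_c\zeta_c,\qquad \mathbb P\{S\ge t,\ \xi_c=1\}\ge(1-q_c)\zeta_c,$$

and hence $\zeta_c\le L_a+U_a$. On the event $\{S\le-t\}$ the erring weight is at least $a$. Therefore

$$aL_a\le\sum_c w_cq_c\zeta_c\le G_Q(L_a+U_a),$$

which is the first bound.

For the second bound, Lemma 2 gives $\mathcal C_a\le\mathbb E[(1-\lambda S)^2]$. Take $\lambda=\mathbb E[S]/\mathbb E[S^2]\ge0$ and apply (1).

For sharpness, take one classifier with weight $a$ and error probability $\varepsilon\in(0,q]$. If $a<1$, add one with weight $1-a$ that never errs. The quorum is always reached, and $\mathcal C_a=\varepsilon=G_Q/a$. For this pool the second bound equals

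$$1-\frac{(1-\varepsilon-\varepsilon t)^2}{1-\varepsilon+\varepsilon t^2},$$

which tends to $\varepsilon$ as $a\downarrow\frac12$. ■

*Proof of Corollary 1:* Hoeffding's lemma [16] gives $\mathbb E[e^{-\lambda S}]\le e^{-\lambda\mu+\lambda^2\nu/2}$. Since $\max\{1-z,0\}\le e^{-z}$, Lemma 2 with $\lambda=\mu/\nu$ proves the first claim.

The variance of $S$ is at most $\nu$ and $s\le\mu-\sqrt{3\nu}$, so Cantelli's inequality gives $\mathbb P\{S\ge s\}\ge\frac34$. It follows that

$$\mathcal C_a\le L_a/U_a\le4\,\mathbb P\{S\le-s\}.$$

For $s<2a-1$ this is a consequence of (9) with $q=\frac12$ and $k=1$. For $s=2a-1$ it holds because $U_a\ge\frac34$. Finally, Hoeffding's inequality gives $\mathbb P\{S\le-s\}\le e^{-(\mu+s)^2/(2\nu)}$. ■
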